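# Bandwidth Allocation Beyond the Line: Rings and Networks with No Large Star Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sessions, each with two terminals, a width and a profit, compete for the bandwidth of a network. The standard passage from the line to the ring turns an approximation factor of $1/\rho$ into $1/(\rho+1+\varepsilon)$. We ask which topologies can be reached from the line without such a loss. We show that a $1/\rho$-approximation for lines with arbitrary edge capacities yields a $1/(\rho+\varepsilon)$-approximation on rings, and on the subdivisions of any fixed graph. Sessions may choose among routes, provided that width and profit do not depend on the route.

With the known scheme for the line, this gives a polynomial time approximation scheme (PTAS) on all these networks. The best previous polynomial time factor for the ring was $1/(2+\varepsilon)$. It follows that, unless P = NP, a minor-closed family of simple graphs admits a PTAS for arbitrary capacities exactly when it omits some star. On the same networks we approximate the minimum loss within a factor of 4, while exceeding capacities by a factor of $1+\varepsilon$.

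**Keywords:** bandwidth allocation, unsplittable flow, ring networks, approximation schemes, local ratio, graph minors.

## 1 Introduction

We consider the admission and routing of sessions in a network with edge capacities. A session asks for a given amount of bandwidth, its *width*, along a single path between two terminals, and pays a profit if it is served. We must decide which sessions to serve, and along which routes, without overloading any edge. The goal is to maximize the profit collected or to minimize the profit forgone. The first version is also known as the unsplittable flow problem.

On a line every session has one route, and the problem is that of sharing a resource over time. Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber [3] studied it in this form and then carried their results over to rings. They cut the ring, solve a line problem for the routes that avoid the cut and a knapsack problem for those that cross it, and keep the better solution. This may lose half of the profit even if both problems are solved exactly.

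Does that loss come from the ring or from the reduction? More generally, *which networks are no harder to approximate than the line?* We show that line problems and knapsack problems are indeed all that is needed, and that their profits can be added. This holds whenever the network consists of a bounded number of *threads*, that is, paths whose internal vertices have degree two. Among minor-closed families, nothing larger is possible.

### 1.1 Previous Work and Our Contribution

Our main result (Theorem 3.2) is a reduction to the line that loses an arbitrarily small fraction of the profit. It runs in polynomial time when the number of threads and the accuracy are fixed. Capacities, widths and profits are arbitrary numbers given in binary. We describe the consequences by topology.

**The line.** Bansal *et al.* [2] gave a quasi-polynomial time approximation scheme for quasi-polynomially bounded widths and capacities. Bonsma *et al.* [4] obtained the first constant factor for general inputs, and Grandoni, Mömke and Wiese [8] obtained a PTAS. We use the last result as a black box.

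**The ring.** The reduction of [3] has a counterpart for arbitrary capacities, due to Chakrabarti *et al.* [5]. It gives the factor $1/(8+\varepsilon)$ in [4], and $1/(2+\varepsilon)$ when combined with [8]. We know of no better polynomial time guarantee. The quasi-polynomial scheme of [2] extends to rings under the same bound on the numbers. For unit widths and unit profits, Anand and Erlebach [1] come within an additive constant of the optimum. We obtain a PTAS with no such assumptions (Corollary 3.6).

**Networks with branching.** On stars the problem is the demand matching problem, which is APX-hard [13]. On trees an $\Omega(1/\log^2 n)$ factor is known [6]. We are not aware of an earlier PTAS even for three lines joined at a point. We obtain one for every bounded number of threads, which covers trees with few leaves and any fixed arrangement of interconnected rings. This leads to a classification of minor-closed families (Theorem 3.7).

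**Loss minimization.** A 4-approximation for the line appears in [3]. Once sessions may choose a direction on a ring, no finite factor is possible unless P = NP. We recover the factor 4 for every bounded number of threads by exceeding capacities by a factor of $1+\varepsilon$ (Theorem 4.1).

**Techniques.** Three ingredients are borrowed. The idea of giving up a little profit to create spare capacity, in amounts that vary from edge to edge, and of organizing a solution by these amounts, comes from Grandoni *et al.* [9]. We create that capacity with the local ratio argument of [3, Section 4]. Rounding loads up to functions with few steps goes back to [2].

The new part is the decomposition in Theorem 3.1. The sessions passing through a branch vertex may have widths on many scales, so their load cannot be guessed at once. A session with several routes may also appear useful at several scales, and must not be counted twice. We grow a region from all branch vertices simultaneously, one scale at a time, and assign each session to the first region that contains one of its routes. We then show that a nearly optimal solution can be rerouted to respect this assignment.

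The reduction calls the line algorithm with non-uniform capacities even when the network has uniform ones. Unlike the reduction of [3], it does not handle activities whose alternatives differ in terminals, width or profit. We do not treat contiguous allocation.

## 2 Preliminaries

A *network* is a simple undirected graph $(V,E)$ with capacities $u(e)\ge 0$. There are $n\geq 1$ sessions. Session $i$ is specified by the following data.

1. Distinct terminals $s_i,t_i$, and a nonempty set of simple paths between them, its *routes*. This may be the set of all such paths.
2. A width $w_i>0$.
3. A profit $p_i\ge0$.

We scale widths and capacities to be integers and put $W=\sum_i w_i$. A *schedule* $S$ is a set of sessions with one route chosen for each. Its *load* $\ell_S(e)$ is the total width routed through $e$. It *fits in* a function $c$ if $\ell_S\le c$, and it is *feasible* if it fits in $u$. **Throughput maximization** asks for a feasible schedule of maximum profit $p(S)$. **Loss minimization** asks for one that minimizes the profit of the sessions left out.

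An *$m$-thread network* is one whose edges are partitioned into at most $m$ paths, the *threads*, whose internal vertices have degree two in the network. Isolated vertices are ignored. The ends of the threads are the *junctions*. A line has one thread and a ring has two. The number of simple paths between two vertices is bounded by a function of $m$, so we may assume that routes are listed explicitly.

A route is *direct* if it contains no junction. A direct route lies within one thread, and a session has at most one. By laying the threads end to end, we see that a problem in which only direct routes are allowed is a problem on a line.

### 2.1 Making Room by Local Ratio

For a set $R$ of sessions and $\lambda>0$, define
$$\mu_\lambda(R)=\sum_{i\in R}\min\{1,\,w_i/\lambda\}.$$
At most $\mu_\lambda(R)$ members of $R$ have width $\lambda$ or more, and the others have total width at most $\lambda\mu_\lambda(R)$. Also, $\mu_\lambda\le\mu_{\lambda/b}\le b\,\mu_\lambda$ for $b\ge1$.

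Fix an integer $q\ge2$. An edge is *$\lambda$-thick* for a schedule $S$ if the sessions of $S$ routed through it have $\mu_\lambda\ge q$. A $\lambda$-thick edge is thick for every smaller value as well. We call $S$ *$q$-roomy in* a function $v$ if $v-\ell_S\ge 1/2$ on all edges and, for every $\lambda$, $v-\ell_S\ge\lambda$ on all $\lambda$-thick edges.

**Lemma 2.1** *Every feasible schedule $S$ in an $m$-thread network has a subschedule that is $q$-roomy in $u+1/2$ and has profit at least $\left(1-\frac{8m}{q-1}\right)p(S)$.*

**Proof:** Let $\tau(e)$ be the largest $\lambda$ for which $e$ is $\lambda$-thick, or $0$ if there is none. Deleting sessions creates no new thick edges. It therefore suffices to delete sessions whose load is at least $\tau$.

A route meets each thread in at most two subpaths. Lay the threads end to end, and regard each such subpath as an interval $I$ with the width $w_I$ of its session and with cost equal to the session's profit. The total cost is at most $2m\,p(S)$. We find a set of intervals that has load at least $\tau$ and carries at most a $4/(q-1)$ fraction of the total cost. The intervals through any one edge belong to distinct sessions, so deleting the corresponding sessions proves the lemma.

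Start with $A=\emptyset$. While $A$ does not cover $\tau$, perform the following round. Choose an edge $e$ maximizing the deficit $\Delta=\tau(e)-\ell_A(e)$. Charge $y\min\{w_I,\Delta\}$ to every interval $I\notin A$ through $e$, where $y\geq0$ is as large as possible without the accumulated charge of any interval exceeding its cost. Add to $A$ one of these intervals that is now fully charged. Since $\Delta\le\tau(e)$ and $\ell_A(e)<\tau(e)$,
$$\sum_{I\ni e,\ I\notin A}\min\{w_I,\Delta\}\ \ge\ \frac{\Delta}{\tau(e)}\bigl(q\tau(e)-\ell_A(e)\bigr)\ \ge\ (q-1)\Delta .$$
Thus the round is well defined, and it charges at least $(q-1)y\Delta$ in total. When $A$ covers $\tau$, scan it in reverse order of insertion and discard each interval that is not needed for the cover. Let $C$ be the result.

Consider one round, with its values of $A$, $e$ and $\Delta$, and let $C'=C\setminus A$. Each $I\in C'$ contains a *witness* edge $e_I$ at which $A\cup C'\setminus\{I\}$ fails to cover $\tau$. The other members of $C'$ through $e_I$ therefore have total width less than $\Delta$. Hence $\min\{w_J,\Delta\}$ sums to less than $2\Delta$ over all $J\in C'$ through $e_I$.

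Take the witness nearest to $e$ on each side, where one exists, allowing $e$ itself. Every member of $C'$ through $e$ contains one of them. So the round charges at most $4y\Delta$ to $C$. As all members of $C$ are fully charged, summing over the rounds completes the proof. □

### 2.2 Grids

A *grid* is a set $Z$ of vertices containing all junctions. It cuts the threads into subpaths called *pieces*. A vertex is *inside* a piece if it is an internal vertex of that piece. A *zone* is either a single vertex of $Z$ or the set of vertices inside a piece.

A route *meets* a piece if they share an edge, and its *trace* is the set of pieces it meets. A route that meets a piece and has no terminal inside it contains the whole piece. Two sessions belong to the same *cell* if their first terminals lie in the same zone, their second terminals lie in the same zone, and their routes give the same set of traces. The numbers of pieces and cells are bounded in terms of $m$ and $|Z|$. Enlarging the grid refines the cells.

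For a schedule $R$, let $\ell^Z_R(e)$ be the total width of the routes that meet the piece containing $e$. Clearly $\ell_R\le\ell_R^Z$.

**Lemma 2.2** *Let $R$ be a schedule with $\mu_\delta(R)\le M$, and let $Z_0$ be a grid. There are a grid $Z\supseteq Z_0$ with $|Z|\le|Z_0|+2M$ and a function $\varphi$ on $E$ such that:*

*(a) for each piece, the sessions of $R$ with a terminal inside it have total width less than $\delta$;*

*(b) on each piece $\varphi$ is constant, and is a sum of at most $M+1$ terms, each equal to $\delta$ or to the width of a session;*

*(c) $\ell^Z_R\le\varphi\le\ell_R+2\delta$, and $\varphi=\ell_R$ on every piece met by no session of $R$ of width less than $\delta$.*

**Proof:** Place weight $\min\{w_i,\delta\}$ on both terminals of each $i\in R$. Walk along each thread, and add the current vertex to the grid whenever the weight collected since the last grid vertex, including the current vertex, reaches $\delta$. This adds at most $2M$ vertices and leaves weight less than $\delta$ inside each piece. In particular, no session of width at least $\delta$ has a terminal inside a piece. This proves (a), which implies $\ell^Z_R\le\ell_R+\delta$.

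To define $\varphi$ on a piece, consider the sessions of $R$ that meet it. Add up the widths that are at least $\delta$, and add the total of the other widths rounded up to a multiple of $\delta$. Properties (b) and (c) follow. □

## 3 Throughput Maximization

### 3.1 The Algorithm

The algorithm hands out sessions and capacity to a sequence of subproblems. It remembers only which sessions and how much capacity it has handed out so far.

Fix a capacity function $v$ and an integer $K$. A *state* is a pair $(T,h)$, where $T$ is a set of sessions and $h$ is a function on $E$ with $0\le h\le v$. It is *$K$-simple* if the following hold for some grid of at most $K$ vertices.

1. $T$ is a union of cells together with at most $K$ further sessions.
2. On each piece, either $h$ or $h-v$ is a constant that is a sum of at most $K$ terms $\pm a$. Here each $a$ is a session width or a power of two in $[2^{-K},W]$.

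For fixed $m$ and $K$, the $K$-simple states can be listed in time polynomial in the input length.

A *step* is a pair of states $(T,h),(T',h')$ with $T\subseteq T'$ and $h\le h'$. Let $R$ be a schedule of sessions from $T'\setminus T$. It is a *line schedule* for the step if its routes are direct and it fits in $h'-h$. It is a *knapsack schedule* for the step if $\ell^Z_R\le h'-h$ for some grid $Z$ of at most $K$ vertices.

**Theorem 3.1 (Decomposition)** *For all $m$ and $q$ there is a $K$ with the following property. Let $S$ be a schedule in an $m$-thread network that is $q$-roomy in $v$. Then there is a sequence of $K$-simple states, starting with no sessions and ending with all sessions, in which consecutive states $(T,h),(T',h')$ form steps. In each step, the sessions of $S$ in $T'\setminus T$ can be given routes that make them a line schedule or a knapsack schedule.*

We prove this in Section 3.2. Given a line algorithm and an accuracy $0<\eta<1$, our algorithm is as follows.

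1. Set $v=u+1/2$ and $q=\lceil 8m/\eta\rceil+1$. Take $K$ from Theorem 3.1 and list the $K$-simple states.
2. For every step between distinct listed states, compute a line schedule with the line algorithm.
3. For every such step and every grid of at most $K$ vertices, compute a $(1-\eta)$-approximate knapsack schedule.
4. Label each step with the most profitable schedule found for it. In the acyclic graph of states and steps, find a path of maximum total profit, and return the union of its labels.

Item 3 is a multiple-choice knapsack problem with a constant number $d$ of constraints, one for each piece. Such problems have a PTAS [7, 12], which we recall. Guess the $\lceil d/\eta\rceil$ most profitable sessions of an optimum with their routes (the whole optimum, if it is smaller). Discard all other sessions more profitable than the least of these, and solve the linear relaxation for the rest. A basic optimal solution treats at most $d$ sessions fractionally. Dropping them loses at most an $\eta$ fraction of the optimum.

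**Theorem 3.2** *Let $\rho\ge1$ be a constant, and suppose that throughput maximization on lines with arbitrary capacities has a polynomial time $1/\rho$-approximation. Then for all fixed $m$ and $\varepsilon>0$, it has a polynomial time $1/(\rho+\varepsilon)$-approximation on $m$-thread networks.*

**Proof:** The labels along a path use disjoint sets of sessions. Each fits in the increase of $h$ at its step, so their union fits in $u+1/2$. By integrality it is feasible.

By Lemma 2.1, some schedule $S$ of profit at least $(1-\eta)\mathrm{OPT}$ is $q$-roomy in $v$. Theorem 3.1 gives a path for $S$, once repeated states are omitted. On each step of this path, the label has at least $(1-\eta)/\rho$ times the profit of the sessions of $S$ in that step. The output therefore has profit at least $(1-\eta)^2\,\mathrm{OPT}/\rho$, and we choose $\eta$ small enough. □

If the line algorithm is randomized, taking expectations along this fixed path gives the same guarantee in expectation.

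### 3.2 Proof of the Decomposition Theorem

In this section $O(1)$ denotes a bound depending only on $m$ and $q$. Thickness always refers to $S$ with its *original* routes, and so does the spare capacity $\sigma=v-\ell_S$.

#### 3.2.1 Regions

Let $Q=2mq$, and let $b$ be the least power of two with $b\ge32Q$. Let $J\geq1$ be the least integer with $b^J/2>W$. For all integers $j$ put
$$\lambda_j=b^{J-j}/2,\qquad \delta_j=\lambda_{j+2}.$$

For $0\le j<J$, the *region* $X_j\subseteq E$ consists of the longest prefix and the longest suffix of each thread that are made of $\lambda_j$-thick edges. For $j\ge J$, let $X_j=E$. Then $\emptyset=X_0\subseteq X_1\subseteq\cdots$, and we write $Y_j=X_j\setminus X_{j-1}$. Since $S$ is roomy and $\lambda_J=1/2$,
$$\sigma\ge\lambda_j\quad\text{on }X_j. \tag{1}$$

In each thread, the edges outside $X_j$ form a subpath, possibly empty. Its first and last edges are *gates* of $X_j$. Let $Z_j$ be the grid formed by the junctions and the ends of these subpaths, so that $|Z_j|\le4m$. In any grid containing $Z_j$, each piece lies in $X_j$ or is disjoint from it.

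Let $\Gamma_j$ be the set of sessions of $S$ whose original route uses a gate of $X_j$. There are at most $2m$ gates and none is $\lambda_j$-thick, so
$$\mu_{\lambda_j}(\Gamma_j)\le Q. \tag{2}$$
Let $V_j$ consist of the junctions and the endpoints of edges of $X_j$.

**Observation 3.3** *A route that visits $V_j$ and is not contained in $X_j$ uses a gate of $X_j$.*

Indeed, follow the route from a vertex of $V_j$ toward an edge outside $X_j$. The first such edge encountered has an endpoint in $V_j$, and is therefore a gate.

Let $T_j$ be the set of all input sessions that have some route contained in $X_j$. Then $T_0$ is empty and $T_J$ contains every session. Membership in $T_j$ is determined by traces, so $T_j$ is a union of cells of any grid containing $Z_j$. The terminals of its sessions lie in $V_j$. For $1\le j\le J$, let $S_j$ consist of the sessions of $S$ in $T_j\setminus T_{j-1}$.

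#### 3.2.2 Rerouting

A session of $S_j$ has a route within $X_j$, but $S$ may have chosen another one. Consider the sessions of $S_j$ whose width is less than $\lambda_{j+1}$ and whose original route is not contained in $X_{j+1}$. By Observation 3.3 they belong to $\Gamma_{j+1}$, so their total width is at most $Q\lambda_{j+1}$. Give each of them a route within $X_j$.

Do this for every $j$, and call the resulting routes of $S$ *current*. They satisfy the following property.

> (∗) A session of $S_j$ whose current route is not contained in $X_{j+1}$ has width at least $\lambda_{j+1}$.

The rerouted sessions of $S_j\cup S_{j+1}\cup\cdots$ have total width at most
$$Q(\lambda_{j+1}+\lambda_{j+2}+\cdots)\le 2Q\lambda_{j+1}\le\lambda_j/16. \tag{3}$$
Only these sessions can add load to $Y_j$. Let $\ell_j$ be the current load of $S_j$, and let $\ell_{\le j}$ and $\ell_{>j}$ be the corresponding sums. Then
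$$v-\ell_{\le J}\ge\sigma-\lambda_j/16\quad\text{on }Y_j. \tag{4}$$

#### 3.2.3 One state for each region

We now choose, for $0\le j\le J$, the capacity $h_j$ to be handed to the sessions of $T_j$. Outside $X_j$ we describe what these sessions use. Within $X_j$ we describe what they must leave for later sessions. Both descriptions turn out to be short.

Let $R_j^-$ consist of the sessions of $S_1\cup\dots\cup S_j$ whose current routes use an edge outside $X_j$. They were not rerouted and their terminals are in $V_j$, so they belong to $\Gamma_j$.

Let $R_j^+$ consist of the sessions of $S_{j+1}\cup\dots\cup S_J$ whose current routes use an edge of $X_j$. None of these sessions has a route contained in $X_j$. Thus each of them belongs to $\Gamma_j$ or was rerouted.

By (2) and (3), both sets have $\mu_{\lambda_j}\le Q+1$, and hence $\mu_{\delta_j}=O(1)$. Apply Lemma 2.2 to each, with current routes, unit $\delta_j$ and initial grid $Z_j\cup Z_{j+1}$. Denote the resulting functions by $\varphi_j^-$ and $\varphi_j^+$, and set
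$$h_j=\begin{cases}v-\varphi_j^+-2\delta_j&\text{on }X_j,\\ \varphi_j^-+2\delta_j&\text{on }Y_{j+1},\\ \varphi_j^-&\text{outside }X_{j+1}.\end{cases}$$

The load of $R_j^+$ on $X_j$ is $\ell_{>j}$, and the load of $R_j^-$ outside $X_j$ is $\ell_{\le j}$. By (∗), applied to $S_1,\dots,S_j$, a session of $R_j^-$ that meets a piece outside $X_{j+1}$ has width at least $\lambda_{j+1}\geq\delta_j$. Lemma 2.2(c) therefore gives
$$\begin{aligned}
v-\ell_{>j}-4\delta_j\le{}&h_j\le v-\ell_{>j}-2\delta_j&&\text{on }X_j,\\
\ell_{\le j}+2\delta_j\le{}&h_j\le\ell_{\le j}+4\delta_j&&\text{on }Y_{j+1},\\
&h_j=\ell_{\le j}&&\text{outside }X_{j+1}.
\end{aligned}\tag{5}$$

**Lemma 3.4** *For $1\le j\le J$, the surplus $h_j-h_{j-1}-\ell_j$ is at least $\sigma/2$ on $Y_j$, at least $2\delta_j$ on $X_{j-1}\cup Y_{j+1}$, and zero elsewhere.*

**Proof:** We use (5) for $j$ and $j-1$. On $X_{j-1}$ the surplus is at least $2\delta_{j-1}-4\delta_j\ge2\delta_j$. On $Y_j$, by (4) and (1), it is at least
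$$v-\ell_{\le J}-4\delta_j-4\delta_{j-1}\ \ge\ \sigma-\lambda_j/16-8\lambda_{j+1}\ \ge\ \sigma/2.$$
Outside $X_j$ we have $h_{j-1}=\ell_{\le j-1}$, so the surplus is $h_j-\ell_{\le j}$. The remaining claims follow from (5). □

In particular, $0\le h_0\le h_1\le\dots\le h_J\le v$. Hence the pairs $(T_j,h_j)$ are states, and consecutive ones form steps.

#### 3.2.4 Splitting a step

Fix $j$ with $1\le j\le J$. We split the step from $(T_{j-1},h_{j-1})$ to $(T_j,h_j)$ into one step with a knapsack schedule and one with a line schedule.

Let $N=S_j\cap(\Gamma_{j-1}\cup\Gamma_j)$. By (2), $\mu_{\lambda_{j-1}}(N)\le2Q$. Call the other sessions of $S_j$ *local*. The original route of a local session is not contained in $X_{j-1}$, so by Observation 3.3 it avoids $V_{j-1}$. It starts in $V_j$, so by the same observation it is contained in $X_j$. Thus it is direct, it lies in $Y_j$, and it is also the current route.

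We would like to give the local sessions to the line algorithm. However, a simple state may be unable to separate them from $N$. We therefore divide the sessions by cells.

Apply Lemma 2.2 to $N$, with unit $\delta_j$ and initial grid $Z_{j-1}\cup Z_j\cup Z_{j+1}$. This gives a grid $Z$ of size $O(1)$. Call a cell of $Z$ *crowded* if its local sessions have $\mu_{\lambda_{j-2}}\ge q$. A crowded cell contains a session of $S_j$, so it lies in $T_j\setminus T_{j-1}$. Let $L$ be the union of the crowded cells, excluding the at most $2Q$ sessions of $N$ whose width is at least $\lambda_{j-1}$.

**Lemma 3.5** *Every session of $N\cap L$ has a direct route. Together, these direct routes place load at most $\sigma/16$ on $Y_j$ and no load elsewhere.*

**Proof:** Consider a crowded cell and a local session in it. Every session of the cell has its terminals in the same zones as this local session, hence in the interior of the same thread. It also has a route with the same trace as the local session's direct route. That route stays within the thread, so it is direct. Thus all sessions of the cell have direct routes with a common trace. The pieces of this trace lie in $Y_j$, because the local session's route does.

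Now fix a piece $\pi\subseteq Y_j$, and consider the sessions of $N\cap L$ whose direct routes meet $\pi$. If each has a terminal inside $\pi$, then by Lemma 2.2(a) their total width is less than $\delta_j$. By (1), this is at most $\sigma/16$ on $\pi$.

Otherwise, one of them has no terminal inside $\pi$. The local sessions of its cell then also meet $\pi$ and have no terminal inside it, so their routes contain all of $\pi$. As the cell is crowded, every edge of $\pi$ is $\lambda_{j-2}$-thick. Hence $\sigma\ge\lambda_{j-2}$ on $\pi$. The total width of $N\cap L$ is at most $2Q\lambda_{j-1}\le\lambda_{j-2}/16$, which proves the bound. □

Let $R=S_j\setminus L$, with its current routes. It consists of sessions of $N$ and local sessions of cells that are not crowded. There are $O(1)$ cells, so $\mu_{\lambda_{j-2}}(R)=O(1)$ and hence $\mu_{\delta_j}(R)=O(1)$. Apply Lemma 2.2 to $R$, with unit $\delta_j$ and initial grid $Z$. We obtain a grid $Z'$ of size $O(1)$ and a function $\varphi$ with
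$$\ell_R^{Z'}\le\varphi\le\ell_R+2\delta_j .$$
By (∗), $\varphi=\ell_R$ outside $X_{j+1}$.

Together with Lemma 3.4, this shows that
$$h_j-h_{j-1}-\varphi\ \ge\ \begin{cases}\ell_j-\ell_R+\sigma/4&\text{on }Y_j,\\ \ell_j-\ell_R&\text{elsewhere},\end{cases}\tag{6}$$
where we used $2\delta_j\le\sigma/4$ on $Y_j$. The function $\ell_j-\ell_R$ is the current load of $S_j\cap L$. It is thus nonnegative and at least the load of the local sessions in $L$.

Insert the state $(T_j\setminus L,\ h_{j-1}+\varphi)$ between $(T_{j-1},h_{j-1})$ and $(T_j,h_j)$. The sessions of $S$ in the first new step are those of $R$, and they form a knapsack schedule with grid $Z'$. The sessions of $S$ in the second are those of $S_j\cap L$. By (6) and Lemma 3.5, their direct routes form a line schedule.

It remains to check that the states are simple. Each was defined using a bounded number of grids of size $O(1)$, and we take their union. Its session set is a union of cells of this grid together with at most $2Q$ sessions. By Lemma 2.2(b), its function has the required form on each piece, with $O(1)$ terms. The only powers of two used are $\delta_0,\dots,\delta_J$, which lie in $[b^{-2}/2,\,W]$. Hence a single $K=K(m,q)$ suffices for all states and all knapsack grids. This proves Theorem 3.1. □

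### 3.3 Applications

We use the following result of Grandoni, Mömke and Wiese [8]: for every fixed $\varepsilon>0$, throughput maximization on a line with arbitrary capacities, widths and profits has a polynomial time $1/(1+\varepsilon)$-approximation. Theorem 3.2 immediately gives the following.

**Corollary 3.6** *For every fixed $m$, throughput maximization on $m$-thread networks has a PTAS. In particular, it has a PTAS on rings, whether each session may use both directions or only a prescribed one.*

A *star* is a graph $K_{1,r}$. We now show that stars are the only obstruction in minor-closed families.

**Theorem 3.7** *Let $\mathcal G$ be a minor-closed family of simple graphs, and consider throughput maximization on its members with arbitrary capacities. If $\mathcal G$ omits some star, the problem has a PTAS. Otherwise it is APX-hard.*

**Proof:** Suppose that $K_{1,r}\notin\mathcal G$, where we may take $r\ge2$. Connected components can be treated separately, so it suffices to bound the number of threads of a connected member of $\mathcal G$. Such bounds are well known (see [11]), and we include a short argument.

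Paths and cycles need at most two threads. In any other connected member, let $B\neq\emptyset$ be the set of vertices of degree at least three. All degrees are less than $r$, so at most $r^2$ vertices lie within distance two of any vertex. We can therefore choose $t\ge|B|/r^2$ vertices of $B$ at pairwise distance at least three.

The edges incident with the chosen vertices form a forest. Extend it to a spanning tree, which has at least $t+2$ leaves. Contracting its internal vertices yields a star, so $t<r$ and $|B|<r^3$.

Cutting the graph at $B$ divides the edges into paths and cycles. Split each cycle into two paths. Every resulting path is a thread with an end in $B$, so their number is at most the sum of the degrees in $B$. This is less than $r^4$, and Corollary 3.6 applies.

Suppose instead that $\mathcal G$ contains all stars. In the demand matching problem, the vertices of a graph $H$ have capacities and its edges have demands and profits. One seeks a most profitable edge set whose total demand at each vertex is within capacity. This problem is APX-hard [13]. It is our problem on a star with one leaf for each vertex of $H$: the edge to a leaf has the capacity of that vertex, and each edge of $H$ becomes a session between two leaves. □

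## 4 Loss Minimization

Consider a ring in which all sessions have the same two terminals and unit profit, both directions are allowed, and every capacity is $W/2$. The optimal loss is zero exactly when the widths can be split into two parts of equal sum. Hence no finite approximation factor is possible unless P = NP.

Extra capacity removes this obstacle, as it does in Khanna's scheme [10] for routing *all* sessions on a ring. Theorem 3.1 discards no sessions, so it applies to loss as well. We only need a different source of room.

**Theorem 4.1** *Fix $m$ and $0<\varepsilon\le1$. On $m$-thread networks one can compute, in polynomial time, a schedule that fits in $(1+\varepsilon)u$ and whose loss is at most 4 times the minimum loss of a schedule that fits in $u$.*

**Proof:** Let $\eta=\varepsilon/5$ and $q=\lceil1/\eta\rceil$. Multiply all widths and capacities by $q$, so that $\eta u(e)\ge1$ whenever $u(e)>0$. Set $v=(1+\eta)u+1/2$, and let $S$ be an optimal feasible schedule. A $\lambda$-thick edge has $u(e)\ge\ell_S(e)\ge q\lambda$, and so $\eta u(e)\ge\lambda$. Thus $S$ is $q$-roomy in $v$.

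Build the graph of $K$-simple states and steps as in Section 3.1. The loss of a label on a step is the profit of the sessions of $T'\setminus T$ that it omits. We label each step with the best of the following candidates.

*The line candidate.* Reject every session that has no direct route, or whose direct route uses an edge where $h'-h=0$. Every line schedule must reject these sessions too. For the others, run the algorithm of [3, Section 4], a polynomial time 4-approximation for loss minimization on a line with arbitrary positive capacities. The resulting loss is at most 4 times that of any line schedule for the step.

*The knapsack candidates.* For each grid of at most $K$ vertices, let $c_\pi$ be the minimum of $h'-h$ on the piece $\pi$. Forbid routes that meet a piece with $c_\pi=0$. In the constraint of every other piece, round the widths down to multiples of $\eta c_\pi/n$. With $d$ pieces there are at most $(n/\eta+1)^d$ feasible vectors of rounded loads, so dynamic programming over the sessions solves the rounded problem exactly. Its solution fits in $(1+\eta)(h'-h)$. Its loss is no larger than that of any knapsack schedule with this grid.

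Return the union of the labels on a path of minimum total loss from a state with no sessions to a state with all sessions. The steps of such a path partition the sessions, so their losses add up. On the path given by Theorem 3.1, each label loses at most 4 times what $S$ loses among the same sessions. This proves the bound on the loss.

Finally, the output fits in $(1+\eta)v$. Where $u(e)>0$, this is at most $(1+\eta)(1+2\eta)u(e)\le(1+\varepsilon)u(e)$. Where $u(e)=0$, it is less than 1, so the edge is unused. □

The constant 4 enters only through the line candidate. Any better factor for lines with arbitrary capacities carries over unchanged.
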